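# When Is Batch RL Harder than Online RL? The Answer for Every Linear Model with Main Effects and Interactions

Claude

*Autonomous unpublished manuscript*

## Abstract

Zanette (2021) constructed problems with a linear optimal action-value function on which batch reinforcement learning is exponentially harder than online learning, even under the best a priori data distribution. We ask which *feature maps* cause such a gap. We consider discounted problems with two actions and finite-precision features, some of which interact with the action while the others enter only as main effects. For *every* such feature map we determine both the online and the batch complexity, up to logarithmic factors in the exponent. Both exponents are capped by the effective horizon. Below the cap, the online exponent is the logarithm of the number of distinct interaction vectors, and the batch exponent is a different quantity that trades linear dimension against a count of feature vectors. As a consequence, when each action has its own weight vector, batch RL is at most quasi-polynomially harder than online RL, whatever the representation. Adding main effects can make the gap exponential. All lower bounds hold with exact feedback.

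## 1 Introduction

A practitioner of reinforcement learning (RL) usually fixes a model for the action-value function first, and then decides how to collect data. Adaptive collection is expensive, so it matters whether a design chosen in advance would do as well. Zanette (2021) showed that in general it would not. His hard problems use purpose-built features and a small, purpose-built family of MDPs. They do not say what happens with the features that the practitioner already has.

**Linear function approximation.** We study two actions $a\in\{-1,+1\}$ and the model

$$Q^\star(s,a)=\psi(s)^\top\theta+a\,\chi(s)^\top\vartheta. \tag{1}$$

Here $\psi$ is an arbitrary representation of the state, and $\chi$ consists of those coordinates of $\psi$ that interact with the action. This is the usual regression model for Q-learning of treatment regimes (Chakraborty and Moodie, 2013). The case $\chi=\psi$ gives each action its own weight vector, as in the last layer of a Q-network. We assume nothing about the MDP beyond (1).

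**Bounds for every feature map.** Earlier exponential lower bounds assert that *some* features are bad. Zanette's framework removed the dependence of such bounds on a specially chosen data distribution. We also remove their dependence on specially chosen features, and ask:

> **For a given feature map, how many queries does the best online learner need, and how many does the best batch design need?**

### 1.1 Contributions

Let $H=1/(1-\gamma)$ be the effective horizon, and define

$$E_{\rm on}=\log|\chi(\mathcal S)|,\qquad E_{\rm batch}=\min_{U}\Big\{\dim U+\log\big(1+|\{\psi(s):\chi(s)\notin U\}|\big)\Big\}, \tag{2}$$

where $U$ ranges over linear subspaces. For every finite-precision feature map and every accuracy below an inverse-polynomial threshold, we show the following.

1. The online complexity is $\exp\tilde\Theta(\min\{H,E_{\rm on}\})$, up to polynomial factors. Main effects cost nothing. On the interaction features, linearity saves at most a logarithmic factor in the exponent over a lookup table, until the horizon cap is reached.
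2. The batch complexity under the best design is $\exp\tilde\Theta(\min\{H,E_{\rm batch}\})$, again up to polynomial factors.
3. If $\chi=\psi$, the two complexities are quasi-polynomially related for every representation.
4. There is a simple binary feature map for which *all* realizable MDPs are learnable online with polynomially many samples, while every batch design needs exponentially many queries.

The proofs rest on two technical results.

1. An *erasure lemma*, built on expander codes, lets a maximum over two actions cancel exactly the information in a Bellman equation, for all but an exponentially small fraction of the parameters. The cancellation survives perturbations of the features.
2. A *projection lemma* shows that every large separated set has a well-conditioned linear image that is dense in a ball. It places our hard instances inside a representation that we do not get to choose.

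### 1.2 Literature

The closest work is Zanette (2021). We use his protocol, his view of bootstrapping as erasing information, and his device of hiding information in a spherical cap. Johnson et al. (2024) extend his bounds to several batches. Wang et al. (2021a) and Foster et al. (2022) give lower bounds for fixed data distributions. Xiao et al. (2022) show that passively logged trajectories can be exponentially inefficient in tabular MDPs. Our batch instance combines a combination lock of that kind with a hidden cap, which stops the oracle from starting inside the lock.

For adaptive learners with a linear $Q^\star$, Weisz et al. (2021) and Wang et al. (2021b) prove exponential lower bounds with exponentially many actions. Weisz et al. (2022) obtain $2^{\Omega(\min\{d^{1/4},H^{1/2}\})}$ in finite horizon with polynomially many actions, by hiding a vertex of the hypercube. They leave open the case of a fixed number of actions with stochastic transitions. All of these works construct their own features. As a special case, Theorem 1 gives $\exp\tilde\Omega(\min\{d,H\})$ for discounted problems with two actions.

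Our algorithms combine known ideas: the decomposition of the return into action gaps (Murphy, 2003), optimistic elimination (Jiang et al., 2017), state aggregation (Tsitsiklis and Van Roy, 1996), and random trajectories (Kearns et al., 1999). The expansion argument in the erasure lemma follows analyses of linear programming decoding and sparse recovery (Feldman et al., 2007; Berinde et al., 2008). The projection lemma is a quantitative, discrete relative of theorems on projections with nonempty interior (Falconer and O'Neil, 1999; Peres and Schlag, 2000), and uses their Fourier method.

## 2 Preliminaries

Let $\mathcal S$ be a finite, arbitrarily large set of states. An MDP has a state space $\mathcal S'\subseteq\mathcal S$, actions $\pm1$, a transition function $p$, rewards $r(s,a)\in[-1,1]$, and discount factor $\gamma\in(0,1)$. The functions $V^\pi$, $V^\star$ and $Q^\star$ have their usual meaning. The unit Euclidean ball of $\mathbb R^d$ is $\mathcal B^d$. The letters $c,C$ denote positive absolute constants whose values may change from line to line.

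**Definition 1 (Feature Map).** A feature map of precision $\rho\in(0,1]$ is a map $\psi:\mathcal S\to\mathcal B^d\cap\rho\mathbb Z^d$ together with a set $I\subseteq[d]$. The vector $\chi(s)$ is obtained from $\psi(s)$ by setting the coordinates outside $I$ to zero.

For example, normalized binary features have $\rho=1/\sqrt d$. Different states may share their features.

**Assumption 1 ($Q^\star$ is Realizable).** Equation (1) holds on $\mathcal S'$ for some $\theta,\vartheta\in\mathcal B^d$.

Up to normalization, this is Assumption 2 of Zanette (2021) with $\phi(s,a)=[\psi(s),a\chi(s)]$.

## 3 Batch and Online Reinforcement Learning

A *best policy identification problem* for a feature map consists of a set $\mathcal S'\subseteq\mathcal S$, a starting state $s^\star\in\mathcal S'$, and a class $\mathcal M$ of MDPs on $\mathcal S'$ that satisfy Assumption 1. The learner knows the features and the problem, but not which $M\in\mathcal M$ it faces. It may randomize.

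### 3.1 Batch Algorithms

Given a budget $n$, an oracle chooses a list of triplets. Each triplet consists of a starting state in $\mathcal S'$, a deterministic policy that may depend on time, and a trajectory length. The lengths sum to at most $n$. Policy-free queries are the triplets of length one.

With *sampled feedback*, the batch algorithm receives one trajectory per triplet. With *exact feedback*, it receives $r(s,a)$ and $p(\cdot\mid s,a)$ at every pair that some triplet visits with positive probability. It then returns a deterministic policy $\hat\pi$.

### 3.2 Online and Adaptive Algorithms

An *online* algorithm runs episodes from $s^\star$, choosing its actions from all past observations, for at most $n$ transitions in total.

An *adaptive algorithm with exact feedback* queries $n$ arbitrary pairs $(s,a)$ one after another, and observes $r(s,a)$ and $p(\cdot\mid s,a)$ at each. It can simulate any online algorithm with the same budget.

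### 3.3 Evaluation Criterion

A learner is *$\epsilon$-sound* for a problem if, on every $M\in\mathcal M$, it achieves $V^\star(s^\star)-V^{\hat\pi}(s^\star)<\epsilon$ with probability at least $3/4$.

Let $n_{\rm on}(\epsilon)$ be the least positive budget with which every problem for the given feature map has an $\epsilon$-sound online learner. Define $n_{\rm batch}(\epsilon)$ in the same way for batch learners with sampled feedback.

## 4 Intuition

Under (1), the action gap

$$G(s,a):=V^\star(s)-Q^\star(s,a)=|\chi(s)^\top\vartheta|-a\,\chi(s)^\top\vartheta$$

depends on the state only through $\chi(s)$. Telescoping the Bellman equation gives, for every policy,

$$V^\star(s)-V^\pi(s)=\mathbb E^\pi\Big[\sum_{t\ge0}\gamma^tG(s_t,a_t)\,\Big|\,s_0=s\Big]. \tag{3}$$

**Why online learning can ignore main effects.** By (3), the value of a policy is linear in its visit counts to the pairs $(\chi,a)$. An online learner proposes a table of gaps and plays the corresponding policy. A disappointing return supplies a new linear constraint on the table, and this can happen only a limited number of times.

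**Why batch learning cannot.** A batch oracle must choose its policies in advance. It can handle a group of states in two ways. If their interaction vectors lie in a subspace $U$, it can log every plausible greedy policy, at a cost exponential in $\dim U$. Otherwise it can stop trajectories at these states and bootstrap, which requires one anchor for each distinct value of $\psi$. The quantity $E_{\rm batch}$ describes the best combination. Our lower bound says that no design does much better.

**Why many interaction vectors defeat everyone.** Suppose that $Q^\star(s,a)=u^\top w$ for an unknown $w$. Let the two actions at a random successor have values $\big((u-b)^\top w\pm(g^\top w-h)\big)/\gamma$. The reward at $(s,a)$ is then

$$b^\top w-\mathbb E\,|g^\top w-h|.$$

We choose $b$ and the law of $(g,h)$ so that this number is the same for almost all $w$ in a suitable code. We also keep the new vectors $(u-b\pm g)/\gamma$ in a fixed bounded set, so the step can be repeated forever.

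## 5 Matching Upper and Lower Bounds

In this section and the next, the feature map is arbitrary, and

$$0<\epsilon\le \frac{c\,\rho^2}{\sqrt d\,H^4},\qquad L=\log\frac{2dH}{\epsilon}, \tag{4}$$

for a small absolute constant $c$.

### 5.1 Online Learning

**Theorem 1 (Online Complexity).** *For every feature map,*

$$\frac{c\min\{H,E_{\rm on}\}}{L}-C\;\le\;\log n_{\rm on}(\epsilon)\;\le\;C\big(L+\min\{HL,\;E_{\rm on}\}\big).$$

*The lower bound holds even for adaptive algorithms with exact feedback, on a problem whose MDPs all have the same known transition function.*

The lower bound uses only the fact that distinct values of $\chi$ are at distance at least $\rho$. It therefore holds for real-valued features as well, with $|\chi(\mathcal S)|$ replaced by the $\rho$-packing number of $\chi(\mathcal S)$.

### 5.2 Batch Learning

**Theorem 2 (Batch Complexity).** *For every feature map,*

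$$\frac{c\min\{H,E_{\rm batch}\}}{L}-C\;\le\;\log n_{\rm batch}(\epsilon)\;\le\;CL\big(1+\min\{H,E_{\rm batch}\}\big).$$

*The lower bound holds even with exact feedback.*

## 6 Separation Between Batch and Online Learning

Up to logarithmic factors in the exponent, adaptivity helps exactly when $\min\{H,E_{\rm batch}\}$ is much larger than $E_{\rm on}$. The proof of Lemma 5 describes when this happens. The interaction vectors must be few, but many linearly independent ones must each occur together with exponentially many values of $\psi$.

**Corollary 1 (Separate Weights for Each Action).** *If $\chi=\psi$, then $n_{\rm batch}(\epsilon)\le(2\,n_{\rm on}(\epsilon))^{CL^2}$.*

*Proof.* The choice $U=\{0\}$ gives $E_{\rm batch}\le E_{\rm on}+1$. Theorem 1 gives $\min\{H,E_{\rm on}\}\le CL\log(2n_{\rm on})$. Substitute both bounds into Theorem 2. ∎

This is consistent with the separation of Zanette (2021), whose online algorithm solves one selected family of MDPs with a continuum of actions.

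**Corollary 2 (Exponential Separation for a Whole Model).** *Let $\mathcal S=\{0,1\}^m\times[m]$, let $\psi(x,j)=[x,e_j]/\sqrt{2m}$, and let only the block $e_j$ interact with the action. Then $n_{\rm on}(\epsilon)\le{\rm poly}(m,H,1/\epsilon)$, whereas $n_{\rm batch}(\epsilon)\ge c\exp(c\min\{m,H\}/L)$.*

*Proof.* Here $E_{\rm on}=\log m$. A subspace $U$ either contains all $m$ interaction vectors, or leaves out at least $2^m$ values of $\psi$. Hence $E_{\rm batch}\ge m\log2$. ∎

## 7 Proof Sketch of Theorems 1 and 2

Both lower bounds first prescribe the transitions and a linear function $Q$. They then define the rewards so that $Q$ solves the Bellman equation.

**Online lower bound.** Lemma 2 maps $\chi(\mathcal S)$ linearly onto a dense subset of a ball whose dimension is of order $\min\{H,E_{\rm on}\}/L$. Every ideal successor described in Section 4 is then an exact mixture of nearby actual states. The erasure lemma (Lemma 4) guarantees a margin between the two actions, so this mixing does not change the expected maximum. Each query therefore rules out only an exponentially small fraction of the codewords.

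**Batch lower bound.** When $E_{\rm batch}$ is large, we find many groups of states with independently adjustable optimal actions, each of which projects densely onto a ball. A hidden direction selects one state from each group, and these states form two combination locks. Two MDPs with opposite optimal actions at $s^\star$ differ only in hidden spherical caps and at the ends of the locks. A fixed design is unlikely to start in a cap or to open a lock.

Appendices A–D prove the lower bounds. Appendix E proves the upper bounds.

## 8 Discussion

For the models studied here, the benefit of adaptivity can be read from the features before any data are collected. Main effects have no influence on the optimal action and no influence on the online exponent, yet they alone can make batch learning exponentially harder than online learning.

The exponents are determined only up to logarithmic factors, so the theorems do not locate the exact boundary of polynomial learnability. The constants are far from practical, and we make no claims about running time. The characterization also relies on finite precision, two actions, and the inclusion of the interaction features among the main effects. The corresponding question for an arbitrary map $\phi(s,a)$ remains open.

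---

## A Preliminaries

### A.1 Prescribing the Optimal Action-Value Function

**Lemma 1 (Realizability).** *Let $p$ be any transition function on $\mathcal S'$. Let $Q$ have the form (1) with $\|\theta\|,\|\vartheta\|\le1/(4H)$. Set $V(s)=\max_aQ(s,a)$ and*

$$r(s,a)=Q(s,a)-\gamma\,\mathbb E_{s'\sim p(s,a)}V(s').$$

*Then $Q^\star=Q$ and $|r|\le1/H$. In particular, every return lies in $[-1,1]$.*

*Proof.* We have $|Q|\le1/(2H)$, and $Q$ solves the Bellman optimality equation, whose solution is unique. ∎

Both lower bounds use the scale $\kappa=c_1\rho^2/(\sqrt dH^4)$, where $c_1$ is a small absolute constant. The constant in (4) is chosen so that $\epsilon\le\kappa/4$. Note that $L\ge\max\{1,\log H,\log(1/\rho)\}$.

### A.2 Existence of a Dense Projection

**Lemma 2 (Dense Projection).** *Let $1\le l\le m$ and $\rho,\zeta\in(0,1]$. Let $X_1,\dots,X_l\subset\mathcal B^d$ be finite sets. Suppose that within each set the points are at pairwise distance at least $\rho$, and that*

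$$\log|X_j|\ge Cm\log\frac{2m}{\rho\zeta}\quad\text{for every }j.$$

*Then there is a linear map $T:\mathbb R^d\to\mathbb R^m$ with $\|T\|\le96m\sqrt d/\rho^2$ such that every point of $\mathcal B^m$ is within distance $\zeta$ of each set $T(X_j)$.*

*Proof.* Put $q=3m$, $R=8\sqrt q/\rho^2$ and $\sigma=\zeta^2/(40qR^2)$. Let $\Gamma$ be a $q\times d$ matrix of independent standard Gaussians. Let $f_j$ be the density of $\Gamma x+\sigma Z$, conditional on $\Gamma$, where $x$ is uniform on $X_j$ and $Z$ is standard Gaussian. Then

$$f_j(z)=(2\pi)^{-q}\int e^{-i\xi^\top z}\varphi_j(\xi)\,e^{-\sigma^2\|\xi\|^2/2}\,d\xi,\qquad \varphi_j(\xi)=\frac1{|X_j|}\sum_{x\in X_j}e^{i\xi^\top\Gamma x}.$$

*High frequencies are negligible.* Let $\tilde f_j$ be the same integral restricted to $\|\xi\|\le R$. Then

$$\|f_j-\tilde f_j\|_\infty\le Y_j:=(2\pi)^{-q}\int_{\|\xi\|>R}|\varphi_j(\xi)|\,e^{-\sigma^2\|\xi\|^2/2}\,d\xi.$$

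By separation,

$$\mathbb E|\varphi_j(\xi)|^2=\frac1{|X_j|^2}\sum_{x,x'}e^{-\|\xi\|^2\|x-x'\|^2/2}\le\frac1{|X_j|}+e^{-\rho^2\|\xi\|^2/2}.$$

Taking square roots and integrating gives

$$\mathbb EY_j\le|X_j|^{-1/2}\sigma^{-q}+\rho^{-q}e^{-\rho^2R^2/8}\le2e^{-7q},$$

by the hypothesis on $|X_j|$ and the choice of $R$.

*Choice of $\Gamma$.* For $x\in\mathcal B^d$, Chernoff's bound gives $\mathbb P(\|\Gamma x\|^2>8q)\le2^{q/2}e^{-2q}$. By Markov's inequality, each of the following events fails with probability at most $1/4$:

- $\max_jY_j\le e^{-4q}/8$;
- $\|\Gamma\|\le2\sqrt{qd}$;
- for every $j$, at least half of the points $x\in X_j$ satisfy $\|\Gamma x\|^2\le8q$.

Fix $\Gamma$ for which all three hold. Each $f_j$ gives mass at least $1/4$ to the ball of radius $\sqrt{18q}$, whose volume is at most $(36\pi e)^{q/2}\le e^{3q}$. Hence $F_j:=\max f_j\ge e^{-4q}$. Let $z_j$ attain this maximum.

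*The density is large on a ball.* We use Bernstein's inequality (Boas, 1954, Theorem 11.1.2). It says that if a function on $\mathbb R$ is the Fourier transform of a finite measure supported in $[-R,R]$, then its derivative is bounded by $R$ times its supremum norm. Applied along lines, it shows that $\tilde f_j$ is Lipschitz with constant $9RF_j/8$. So for $\|z-z_j\|\le1/(2R)$,

$$f_j(z)\ge F_j-2Y_j-\tfrac9{16}F_j\ge\tfrac3{16}F_j\ge e^{-5q}.$$

If $t$ is the distance from such a point $z$ to $\Gamma X_j$, then $f_j(z)\le\sigma^{-q}e^{-t^2/(2\sigma^2)}$. Therefore

$$t^2\le2\sigma^2q\big(5+\log(1/\sigma)\big)\le10\sigma q=\big(\zeta/(2R)\big)^2.$$

*Centering.* Let $\Pi$ be an $m\times q$ matrix whose rows are orthonormal and orthogonal to $z_1,\dots,z_l$. Set $T=2R\,\Pi\Gamma$. Given $u\in\mathcal B^m$, apply the last bound to $z=z_j+\Pi^\top u/(2R)$. This gives $x\in X_j$ with $\|Tx-u\|\le\zeta$. Finally, $\|T\|\le4R\sqrt{qd}=96m\sqrt d/\rho^2$. ∎

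## B Erasing Information with Two Actions

### B.1 The Code

The following fact is standard. We include its short proof.

**Lemma 3 (Expander).** *There is an absolute constant $\delta>0$ with the following property. For all large $k$, there is a bipartite multigraph with $k$ variables of degree $16$ and at most $k/2$ checks of degrees between $1$ and $64$, in which every set of $s\le\delta k$ variables has at least $14s$ neighbors.*

*Proof.* Let each of the $16k$ edges choose one of $k'=\lfloor k/4\rfloor$ checks independently. If a set of $s$ variables has fewer than $14s$ neighbors, then at least $2s$ of its edges repeat an earlier choice. The total failure probability is at most

$$\sum_{1\le s\le\delta k}(ek/s)^s\,2^{16s}(16s/k')^{2s}\le\sum_{s\ge1}(C\delta)^s<1$$

for small $\delta$. Now delete the isolated checks, and split each check of degree $e$ into $\lceil e/64\rceil$ checks of degree at most $64$. No neighborhood shrinks, and at most $k'+k/4$ checks remain. ∎

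Let $\mathcal C\subset\{\pm1\}^k$ consist of the assignments whose product over the edges of every check equals $1$. As a binary linear code, $\mathcal C$ has dimension at least $k/2$. It therefore has at least $k/2$ coordinates that are independent uniform signs under the uniform distribution on $\mathcal C$.

Take two disjoint copies of the graph, and let $x\in\mathcal C\times\mathcal C$. Give each check $f$ its own *pad* $\iota(f)$, which is one of these independent coordinates in the *other* copy. If the edges of $f$ lead to the variables $v_1,\dots,v_e$, define

$$p_{f,0}=x_{\iota(f)},\qquad p_{f,j}=p_{f,j-1}\,x_{v_j}\quad(1\le j\le e).$$

The parity constraint gives $p_{f,e}=p_{f,0}$.

Let $w\in\{\pm1\}^D$ list the $2k$ variables and all the auxiliary values $p_{f,j}$ with $0<j<e$. Both $p_{f,0}$ and $p_{f,e}$ refer to the coordinate $\iota(f)$. Thus $D\le34k$. Let $W$ be the set of all such vectors $w$. Order the coordinates so that the first is a pad. Then $w_1=1$ on exactly half of $W$.

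We call the coordinates $(p_{f,j-1},v_j,p_{f,j})$ a *triple*. They need not be distinct. The product of $w$ over any triple is $1$. There are $32k$ triples, and every coordinate occurs in them at most $18$ times.

Finally, define

$$\Psi(u)=\sum_{\alpha=1}^D\cosh u_\alpha,\qquad K=\{u\in\mathbb R^D:\Psi(u)\le D+2k\}.$$

The set $K$ contains $2\mathcal B^D$, and every $u\in K$ satisfies $\|u\|_\infty\le\log(72k)$.

### B.2 The Erasure Lemma

**Lemma 4 (Erasure).** *There are absolute constants $c_0>0$ and $k_0$ such that the following holds for $k\ge k_0$. For each $u\in K$, there are a vector $b\in\mathbb R^D$, a finitely supported random pair $(g,h)\in\mathbb R^D\times[-1,1]$, and a set $W_u\subset W$ with $|W_u|\le2e^{-c_0k}|W|$, such that:*

1. *the number $\mathbb E|g^\top w-h|-b^\top w$ is the same for all $w\in W\setminus W_u$;*
2. *almost surely, $|g^\top w-h|\ge c_0/k$ for all $w\in W$;*
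3. *almost surely, $K$ contains the $\ell_\infty$-balls of radius $c_0/k$ around $u-b+g$ and $u-b-g$.*

*Proof.* Put

$$y=\nabla\Psi(u),\qquad \lambda_\alpha=|y_\alpha|=|\sinh u_\alpha|,\qquad \mu=\frac1k\sum_\alpha\lambda_\alpha.$$

Note that $\cosh u_\alpha\le1+\lambda_\alpha$. In place of property 3 we will prove that

$$\Psi(u-b\pm g)\le D+2k-c. \tag{5}$$

This suffices, because $\Psi(v')\le e^{\|v'-v\|_\infty}\Psi(v)$ and $D+2k\le36k$.

If $\mu<1$, then $\Psi(u)\le D+k$, and we take $b=g=0$, $h=1$ and $W_u=\emptyset$.

Suppose from now on that $\mu\ge1$. We will find $b,g,h$ that satisfy properties 1 and 2, with $|h|\le6$, and a number $M\ge c$, such that each vector $v=-b\pm g$ satisfies

$$\|v\|_1\le9,\qquad y^\top v\le-cM,\qquad \cosh u_\alpha\le CM\ \text{ whenever }v_\alpha\ne0. \tag{6}$$

For $\eta\le1/9$, Taylor's formula then gives

$$\Psi(u+\eta v)\le\Psi(u)-c\eta M+C\eta^2M.$$

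Multiplying $b$, $g$ and $h$ by a small absolute constant $\eta$ therefore yields (5) and completes the proof.

Let $\xi=10^{-5}$. There are two cases.

**Case 1: one entry dominates a triple.** Suppose that some triple, with its entries listed in some order as $\alpha,\beta,\beta'$, satisfies

$$\lambda_\alpha\ge(1+\xi)(\lambda_\beta+\lambda_{\beta'})+\xi\mu.$$

Let $s={\rm sign}(u_\alpha)$ and $\tau=\xi/4$. Set

$$g=\tfrac12(e_\beta+se_{\beta'}),\qquad b=\tfrac12(1-\tau)s\,e_\alpha,\qquad h\text{ uniform on }\{\pm\tau\}.$$

For $w\in W$, the number $t=g^\top w$ lies in $\{-1,0,1\}$ and satisfies $t^2=(1+sw_\alpha)/2$. Hence $|t-h|\ge\tau$, and

$$\mathbb E|t-h|=\tau+(1-\tau)t^2=b^\top w+\text{const}.$$

So properties 1 and 2 hold with $W_u=\emptyset$. Moreover, $y^\top(-b\pm g)\le-\xi\lambda_\alpha/8$. Thus (6) holds with $M=\lambda_\alpha\ge\xi$.

**Case 2: no entry dominates.** Define the *weight* of a triple as the sum of its three values of $\lambda$, and its *slack* as $\xi(\text{weight}+\mu)$. In this case each of the three values is at most the sum of the other two plus the slack. The weights sum to at most $18\mu k$, so the total slack $F$ is at most $50\xi\mu k$.

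*Step 1: many variables have large $\lambda$.* Let $A$ be the sum of $\lambda$ over the $2k$ variables. For a check $f$, let $A_f=\sum_j\lambda_{v_j}$, and let $F_f$ be the total slack of its triples. Then $\sum_fA_f=16A$ and $\sum_f\lambda_{\iota(f)}\le A$.

Chaining the triples of $f$ bounds $\lambda$ at each of its auxiliary coordinates by $\lambda_{\iota(f)}+A_f+F_f$. Hence

$$\mu k\le A+64(17A+F).$$

This gives $A\ge\mu k/1200$, and so $F\le A$.

Chaining from both ends of $f$ towards its $j$th triple gives

$$\lambda_{v_j}\le2\lambda_{\iota(f)}+(A_f-\lambda_{v_j})+F_f.$$

Summing over the checks,

$$\sum_f\max_j\lambda_{v_j}\le9A+F/2\le10A. \tag{7}$$

Let $t_0=\mu/10^4$, so that $t_0\le A/(8k)$. Suppose that each copy of the graph has at most $\delta k$ variables with $\lambda_v>t_0$. For every $t\ge t_0$, Lemma 3 then shows that at least $14|\{v:\lambda_v>t\}|$ checks have $\max_j\lambda_{v_j}>t$. Integrating over $t$,

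$$\sum_f\max_j\lambda_{v_j}\ge14\sum_v(\lambda_v-t_0)_+\ge14(A-2kt_0)\ge10.5A.$$

This contradicts (7). So one copy has more than $\delta k$ variables with $\lambda_v>t_0$.

*Step 2: selecting triples.* These variables touch at least $\delta k/4$ checks. From each such check, choose one triple $(p_i,v_i,p_i')$ with $\lambda_{v_i}>t_0$. Discard the triples of weight above $C_1\mu$, where $C_1=144/\delta$. There are at most $\delta k/8$ of them. For the remaining triples, put

$$s_i={\rm sign}(u_{v_i}),\qquad \ell_i=\tfrac12(e_{p_i}+s_ie_{p_i'}).$$

Each number $y^\top\ell_i$ lies in $[-C_1\mu,C_1\mu]$. By the pigeonhole principle, we may keep $m\ge ck$ triples for which all these numbers lie in one interval of length $t_0/16$.

Write $t_i=\ell_i^\top w\in\{-1,0,1\}$ for $1\le i\le m$. As in Case 1, $t_i^2=(1+s_iw_{v_i})/2$.

Draw $w$ uniformly from $W$, and condition on the variables of the copy that contains the selected checks. Each $t_i$ is then a fixed number in $\{-1,0,1\}$ times the pad of its check. These pads are independent uniform signs. Let

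$$J=\Big\lfloor\frac{m}{16\cdot10^4\,C_1}\Big\rfloor,\qquad W_u=\Big\{w\in W:\Big|\sum_{i=1}^mt_i\Big|>J\Big\}.$$

By Hoeffding's inequality, $|W_u|/|W|\le2e^{-J^2/(2m)}\le2e^{-ck}$.

*Step 3: exact cancellation.* For an integer $N\ge1$, let $h_N$ be uniform on $\{\pm\frac12,\pm\frac32,\dots,\pm(N-\frac12)\}$. Direct summation gives

$$\mathbb E|t-h_N|=\frac{t^2+N^2}{2N}\qquad\text{for integers }|t|\le N. \tag{8}$$

Let $b=\frac1{2m}\sum_is_ie_{v_i}$. With probability $1/2$ each, take

$$(g,h)=4\,(\ell_i-\ell_j,\;h_2)\qquad\text{or}\qquad(g,h)=\frac{4J}{m^2}\Big(\sum_i\ell_i,\;h_J\Big).$$

In the first option, $i$ and $j$ are independent and uniform on $[m]$.

Write $\bar t=\frac1m\sum_it_i$. For $w\notin W_u$, identity (8) gives

$$\mathbb E|g^\top w-h|=\Big(\frac1m\sum_it_i^2-\bar t^{\,2}+2\Big)+\Big(\bar t^{\,2}+\frac{J^2}{m^2}\Big)=b^\top w+\text{const}.$$

This is property 1. An integer and a half-integer differ by at least $1/2$, so $|g^\top w-h|\ge2J/m^2\ge c/k$ on all of $W$. This is property 2.

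Finally, $y^\top b\ge t_0/2$. In the first option, $|y^\top g|\le t_0/4$ by the choice of the interval. In the second, $|y^\top g|\le4JC_1\mu/m\le t_0/4$. Every coordinate involved has $\lambda_\alpha\le C_1\mu$. Thus (6) holds with $M=\mu$. ∎

## C Proof of the Lower Bound in Theorem 1

Let $k=\lfloor c\min\{H,E_{\rm on}\}/L\rfloor$, with $c$ small. We may assume that $k$ exceeds any given absolute constant, since otherwise the bound is trivial. Take $D$, $W$ and $K$ from Appendix B.

### C.1 MDP Class

**Coordinates.** Apply Lemma 2 to the single set $\chi(\mathcal S)$, with $m=2D+2$ and $\zeta=1/(3k^3)$. Its hypothesis holds because $\log(2m/(\rho\zeta))\le CL$. Write

$$z(s)=k\,T\chi(s)=\big(u_+(s),\,o_+(s),\,u_-(s),\,o_-(s)\big),$$

where $u_\pm(s)\in\mathbb R^D$ and $o_\pm(s)\in\mathbb R$.

Call a state $s$ a *neighbor* of $z$ if $\|z(s)-z\|\le k^{-2}$. Every $z$ with $\|z\|\le k-1$ is a convex combination of the points $z(s)$ of its neighbors. Otherwise some unit vector $v$ would satisfy $v^\top(z(s)-z)<0$ for all neighbors $s$. But some $z(s)$ lies within $k^{-2}/3$ of $z+k^{-2}v/2$. That state is a neighbor with $v^\top(z(s)-z)>0$, a contradiction.

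**State space.** Let $\mathcal S'=\{s:u_+(s)\in K\text{ and }u_-(s)\in K\}$. The starting state $s^\star$ is any neighbor of $(e_1,0,-e_1,0)$. It belongs to $\mathcal S'$ because $K\supseteq2\mathcal B^D$.

**Transition function.** At $(s,a)$, apply Lemma 4 to $u=u_a(s)$. Draw $(g,h)$, and form

$$z=\gamma^{-1}(u-b+g,\;-h,\;u-b-g,\;h).$$

We have $\|z\|\le C\sqrt k\log k\le k-1$. Move to a random neighbor $s'$ of $z$, chosen so that $\mathbb E[z(s')\mid g,h]=z$.

The successor lies in $\mathcal S'$ by property 3. Indeed, since $H\ge kL/c$ with $c$ small,

$$\|u_\pm(s')-(u-b\pm g)\|_\infty\le k^{-2}+\frac{2\log(72k)}H\le\frac{c_0}k.$$

### C.2 Instance of the Class and Realizability

For $w\in W$, define

$$Q_w(s,a)=\kappa\big(u_a(s)^\top w+o_a(s)\big).$$

This equals $\chi(s)^\top\theta_a$ for a vector $\theta_a$ supported on $I$, with

$$\|\theta_a\|\le C\kappa k^{5/2}\sqrt d/\rho^2\le1/(4H).$$

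It has the form (1), with $\theta=(\theta_++\theta_-)/2$ and $\vartheta=(\theta_+-\theta_-)/2$. Let $M_w$ be the MDP given by Lemma 1, with reward function $r_w$ and optimal value function $V_w$. The transition function does not depend on $w$.

### C.3 Conclusion of the Proof

Fix $(s,a)$ and $w$, and condition on $(g,h)$. For every neighbor $s'$ of $z$,

$$\Big|\frac{Q_w(s',+1)-Q_w(s',-1)}\kappa-\frac{2(g^\top w-h)}\gamma\Big|\le\frac{\sqrt{2D+2}}{k^2}<\frac{2c_0}k.$$

By property 2, the same action is therefore optimal at all these neighbors. So $V_w(s')$ is a linear function of $z(s')$ on them, and

$$\gamma\,\mathbb E[V_w(s')\mid g,h]=\kappa\big((u-b)^\top w+|g^\top w-h|\big).$$

It follows that

$$r_w(s,a)=\kappa\big(o_a(s)+b^\top w-\mathbb E|g^\top w-h|\big).$$

By property 1, this reward has a common value $\bar r(s,a)$ for all $w\notin W_{u_a(s)}$.

Now fix the internal randomness of an adaptive learner with budget $n$. Run it with the answer $\bar r(s,a)$ to every query, and let $\bar a$ be the action that it returns at $s^\star$ (an arbitrary action if it returns nothing). For all but a fraction $2ne^{-c_0k}$ of the vectors $w\in W$, its run on $M_w$ is identical to this run.

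The optimal action at $s^\star$ is $w_1$, and the other action loses at least $\kappa$. Also, $w_1\ne\bar a$ on half of $W$. For uniform $w$, the learner thus fails with probability at least $\frac12-2ne^{-c_0k}$. Soundness forces $n\ge e^{c_0k}/8$. ∎

## D Proof of the Lower Bound in Theorem 2

Write $E=E_{\rm batch}$. Let

$$m=\lfloor c\min\{H,E\}/L\rfloor,\qquad k=2m+1,\qquad \zeta=1/(20k^2).$$

We may assume that $m\ge1$. For small $c$ we have $H\ge10m$ and $E\ge4k+2$. Index the coordinates of $\mathbb R^k$ by $j\in\{-m,\dots,m\}$.

### D.1 Finding the Groups

**Lemma 5 (Independent Groups).** *There are linear maps $T,T':\mathbb R^d\to\mathbb R^k$, of norm at most $Ck^2\sqrt d/\rho^2$, with the following property. For every $j$ and every $u\in\mathcal B^k$, some state $s$ satisfies*

$$\|T\psi(s)-u\|\le\zeta\qquad\text{and}\qquad\|T'\chi(s)-e_j\|\le\zeta.$$

*Proof.* Suppose first that $|\chi(\mathcal S)|\ge e^{E/4}$. Apply Lemma 2 to $\chi(\mathcal S)$ with dimension $2k$ and accuracy $\zeta/2$, and double the resulting map. Its image comes within $\zeta$ of every point $(u,e_j)$. Since $\chi$ is a linear function of $\psi$, the two halves of this map give $T$ and $T'$.

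Now suppose that $|\chi(\mathcal S)|<e^{E/4}$. Call a value of $\chi$ *heavy* if it occurs together with at least $e^{E/4}$ distinct values of $\psi$. Let $U$ be the span of the heavy values. The states with $\chi(s)\notin U$ have at most $e^{E/2}$ distinct values of $\psi$. By (2),

$$\dim U\ge E/2-1\ge2k.$$

Let $A$ be a matrix whose rows are $2k$ linearly independent heavy values. Because $A/\rho$ has integer entries, $\det(AA^\top)\ge\rho^{4k}$. All singular values of $A$ are at most $\sqrt{2k}$, so the $k$th largest is at least $\rho^2/\sqrt{2k}$. Consequently, for every subspace of dimension $k-1$, some row is at distance at least $\rho^2/(2k)$ from it.

Choose $k$ rows $x_{-m},\dots,x_m$ that span the largest $k$-dimensional volume. Each is at distance at least $\rho^2/(2k)$ from the span of the others, since otherwise an exchange would increase the volume. Their dual basis therefore has norms at most $2k/\rho^2$. Let $T'$ have the dual vectors as its rows, so that $T'x_j=e_j$.

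Finally, obtain $T$ by applying Lemma 2 to the $k$ sets $\{\psi(s):\chi(s)=x_j\}$. Each of them has at least $e^{E/4}$ points. ∎

### D.2 MDP Class

Write $u(s)=T\psi(s)$ and $z(s)=T'\chi(s)$. *Group $j$* consists of the states with $\|u(s)\|\le2$ and $\|z(s)-e_j\|\le\zeta$. The groups are disjoint. Let $\mathcal S'$ be their union, and let $s^\star$ be any state of group $0$. Put $\xi=2\zeta\sqrt k$, so that $\xi\le1/(20m)$.

### D.3 Instance of the Class and Realizability

An instance is given by a direction $w\in\{\pm k^{-1/2}\}^k$, signs $\sigma_j$ for $j\ne0$, and a further sign $\omega$. Define

$$\Delta(s,a)=u(s)^\top w+\frac a5\,z(s)^\top\Big(e_0+\sum_{j\ne0}{\rm sign}(j)\,\sigma_je_j\Big),$$

$$Q_\omega(s,a)=\kappa\Big(a\,z(s)^\top\sum_{j\ne0}\sigma_je_j+\omega\,\Delta(s,a)\Big).$$

This has the form (1), with parameter norms at most $C\kappa k^{5/2}\sqrt d/\rho^2\le1/(4H)$.

In group $0$, the greedy action is $\omega$, and the other action loses at least $\kappa/4$. In group $j\ne0$, the greedy action is $\sigma_j$ for both values of $\omega$. On such a group, with $V_\omega=\max_aQ_\omega$, we therefore have

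$$\Delta_V(s):=\frac{V_+(s)-V_-(s)}{2\kappa}=\Delta(s,\sigma_j).$$

**The locks.** For $1\le i\le m$, let $t_i=0.6+0.2\,i/m$. For each $j\ne0$, use Lemma 5 to choose a state $s_j$ in group $j$ with $u(s_j)$ within $\zeta$ of ${\rm sign}(j)(t_{|j|}-0.2)\,w$. The choice depends on $w$ only. Then

$$\big|\Delta_V(s_j)-{\rm sign}(j)\,t_{|j|}\big|\le\xi,\qquad|\Delta(s_j,-\sigma_j)|\le0.4+\xi\le\tfrac12.$$

**Transition function.** The transitions do not depend on $\omega$. There are three kinds of pairs.

1. If $|\Delta(s,a)|\le1/2$, the successor is $s_1$ or $s_{-1}$.
2. If $(s,a)=(s_j,\sigma_j)$ with $0<|j|<m$, the successor is $s_{j+{\rm sign}(j)}$ or $s_{-{\rm sign}(j)}$.
3. Every other pair is called *revealing*, and has a self-loop.

For pairs of the first two kinds, choose the two probabilities so that

$$\gamma\,\mathbb E\,\Delta_V(s')=\Delta(s,a). \tag{9}$$

This is possible because $\Delta(s,a)$ lies between the two available values of $\gamma\Delta_V(s')$. For the first kind, this follows from $\gamma(t_1-\xi)\ge1/2$. For the second, it follows from $\gamma(t_{i+1}-\xi)\ge t_i+\xi$, which holds because $0.2/m\ge2\xi+1/H$.

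**Reward function.** Define the rewards by Lemma 1. By (9), the rewards for $\omega=+1$ and $\omega=-1$ agree at every pair that is not revealing.

### D.4 Conclusion of the Proof

Fix the learner's internal randomness, and hence its triplets, of total length at most $n$. Draw $w$, $\sigma$ and $\omega$ independently and uniformly.

If a starting state $s$ satisfies $|u(s)^\top w|\le1/4$, then both of its actions are of the first kind. By Hoeffding's inequality, this condition holds for all starting states except with probability $2ne^{-k/128}$.

On that event, every trajectory stays in the set $\{s_j:j\ne0\}$ after its first step. The only revealing pairs there are $(s_m,\sigma_m)$ and $(s_{-m},\sigma_{-m})$. To reach the first with positive probability, a policy must prescribe $\sigma_1,\dots,\sigma_m$ at $s_1,\dots,s_m$ at $m$ consecutive times. The analogous statement holds for the second.

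Given $w$, these states are fixed. So for each triplet, each starting time and each of the two locks, the policy does this with probability $2^{-m}$ over $\sigma$. Hence the exact dataset contains a revealing pair with probability at most

$$2ne^{-k/128}+2n\,2^{-m}\le4ne^{-m/64}.$$

This event does not depend on $\omega$. Outside it, the dataset is the same for both values of $\omega$, so the action returned at $s^\star$ is wrong with probability $1/2$. Soundness therefore forces $n\ge e^{m/64}/8$. ∎

## E Proofs of the Upper Bounds

Restricting to $\mathcal S'$ cannot increase either quantity in (2), so we take $\mathcal S'=\mathcal S$.

For a vector $\vartheta'$, let $\pi_{\vartheta'}(s)={\rm sign}(\chi(s)^\top\vartheta')$, with ${\rm sign}(0)=1$. We will use the following observation:

$$|\chi(s)^\top(\vartheta'-\vartheta)|\le\eta\quad\Longrightarrow\quad G(s,\pi_{\vartheta'}(s))\le2\eta. \tag{10}$$

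### E.1 A Budget of $e^{CHL}$ in Both Protocols

Let $\eta=\epsilon/(8H)$ and $h=\lceil H\log(1/\eta)\rceil$. Take an $\eta$-net of $\mathcal B^d$ with at most $(3/\eta)^d$ points. By (3) and (10), one of the corresponding policies is $\epsilon/4$-optimal.

Draw uniformly random action sequences of length $h$ in advance, and run them from $s^\star$. For a policy $\pi$, the variable

$$2^h\,\mathbf 1\{a_t=\pi(s_t)\text{ for all }t<h\}\sum_{t<h}\gamma^tr_t$$

is bounded by $2^hH$ in absolute value, and its mean is within $\epsilon/8$ of $V^\pi(s^\star)$.

By Hoeffding's inequality, $C4^hH^2\epsilon^{-2}d\log(3/\eta)$ trajectories estimate these means to within $\epsilon/8$ over the whole net, with probability at least $3/4$. The policy with the largest estimate is then $3\epsilon/4$-optimal. The budget is at most $e^{CHL}$, and the procedure is valid in both protocols.

### E.2 An Online Budget of ${\rm poly}(|\chi(\mathcal S)|,H,1/\epsilon)$

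Let $q=2|\chi(\mathcal S)|+1$. Let $Z\subset\mathbb R^q$ consist of the pairs $z=(v,g)$ with $v\in[-2,2]$ and $g:\chi(\mathcal S)\times\{\pm1\}\to[0,4]$, such that $\min_ag(x,a)=0$ for every $x$. The true pair $z^\star=(V^\star(s^\star),G)$ belongs to $Z$.

For a policy $\pi$, let $\nu^\pi$ be its vector of expected discounted visit counts to the pairs $(x,a)$, and put $x^\pi=(1,-\nu^\pi)$. Then $\|x^\pi\|\le2H$, and (3) reads

$$V^\pi(s^\star)=(x^\pi)^\top z^\star.$$

**Algorithm.** Let $N=\lceil Cq\log(2qH/\epsilon)\rceil$ and $\tau=\epsilon/(8\sqrt N)$. In each phase $t\le N$, do the following.

1. Among the $z\in Z$ with $|\hat x_l^\top z-\hat V_l|\le\tau$ for all $l<t$, choose $z_t=(v_t,g_t)$ with the largest $v_t$.
2. Let $\pi_t$ choose at each state an action with $g_t(\chi(s),a)=0$. Write $x_t=x^{\pi_t}$.
3. Run $\pi_t$ to obtain estimates with $|\hat V_t-V^{\pi_t}(s^\star)|\le\tau/2$ and $\|\hat x_t-x_t\|_1\le\tau/8$.
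4. If $\hat V_t\ge v_t-\epsilon/2$, return $\pi_t$.

By truncation and Hoeffding's inequality, ${\rm poly}(q,H,1/\epsilon)$ transitions make all the estimates this accurate with probability at least $3/4$. We work on that event.

**Correctness.** The pair $z^\star$ is always feasible in step 1, so $v_t\ge V^\star(s^\star)$. Any returned policy therefore loses at most $\epsilon/2+\tau/2<\epsilon$.

**Termination.** Suppose that none of the $N$ phases returns a policy. Let $y_t=z_t-z^\star$. Step 2 ensures that $x_t^\top z_t=v_t$. Hence

$$x_t^\top y_t\ge\epsilon/4,\qquad|x_l^\top y_t|\le2\tau\quad\text{for }l<t.$$

Let $\Lambda_t=\frac{\tau^2}{4q}{\rm Id}+\sum_{l<t}x_lx_l^\top$. Since $\|y_t\|^2\le16q$,

$$y_t^\top\Lambda_ty_t\le4\tau^2t\le\epsilon^2/16.$$

By Cauchy–Schwarz, $x_t^\top\Lambda_t^{-1}x_t\ge1$. So $\det\Lambda_t$ at least doubles in every phase. Comparing the determinant with the trace gives

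$$2^N\le\big(1+1024N^2H^2/\epsilon^2\big)^q.$$

This is false for our choice of $N$. Together with E.1, this completes the proof of Theorem 1. ∎

### E.3 A Batch Budget of $e^{CL(1+E_{\rm batch})}$

Let $U$ attain the minimum in (2), and let $k=\dim U$. Call a state *outer* if $\chi(s)\notin U$. Put $\eta=\epsilon/(11H^3)$ and $h=\lceil H\log(1/\eta)\rceil$.

**Design.** Choose a set $R$ of representative states. It contains one outer state for each value of $\psi$ taken by outer states, and one state for each value of $\chi$ that lies in $U$. Distinct values of $\chi$ are $\rho$-separated, so

$$|R|\le e^{E_{\rm batch}}+(3/\rho)^k.$$

Let $\Theta$ be an $\eta$-net of $U\cap\mathcal B^d$, with $|\Theta|\le(3/\eta)^k$. For each $s\in R$, each action $a$ and each $\vartheta'\in\Theta$, request $\lceil CH^2\eta^{-2}\log(16|R||\Theta|)\rceil$ trajectories of length $h$. They start with $(s,a)$ and then follow $\pi_{\vartheta'}$. The total length is at most $e^{CL(1+E_{\rm batch})}$.

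**Estimator.** Let $\tau$ be the first time $t\ge1$ at which $s_t$ is outer, capped at $h$. For a function $f$ on the outer values of $\psi$, define

$$(\widehat{\mathcal T}f)(s,a)=\max_{\vartheta'\in\Theta}\widehat{\mathbb E}_{s,a,\vartheta'}\Big[\sum_{t<\tau}\gamma^tr_t+\gamma^\tau f(\psi(s_\tau))\,\mathbf 1\{\tau<h\}\Big],$$

where $\widehat{\mathbb E}_{s,a,\vartheta'}$ averages over the corresponding trajectories.

The map $f\mapsto\max_a(\widehat{\mathcal T}f)(\cdot,a)$, evaluated at the outer representatives, is a $\gamma$-contraction in the supremum norm. Let $\hat f$ be its fixed point, and let $\hat Q=\widehat{\mathcal T}\hat f$. At a state $s$, the returned policy takes an action that maximizes $\hat Q$ at a representative with the same value of $\chi$.

**Analysis.** The function $V^\star$ depends on the state only through $\psi$, and $|V^\star|\le2$. Telescoping the Bellman equation up to time $\tau$ gives, for every $\vartheta'$,

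$$Q^\star(s,a)-\mathbb E_{s,a,\vartheta'}\Big[\sum_{t<\tau}\gamma^tr_t+\gamma^\tau V^\star(s_\tau)\Big]=\mathbb E_{s,a,\vartheta'}\sum_{1\le t<\tau}\gamma^tG(s_t,a_t).$$

The right side is nonnegative. By (10), it is at most $2\eta H$ when $\vartheta'$ is the point of $\Theta$ nearest to the projection of $\vartheta$ onto $U$.

Dropping the terminal term when $\tau=h$ changes the expectation by at most $2\eta$. By Hoeffding's inequality, with probability at least $3/4$ all the empirical averages for $f=V^\star$ are within $\eta$ of their means. On this event,

$$|\widehat{\mathcal T}V^\star-Q^\star|\le5\eta H\qquad\text{on }R\times\{\pm1\}.$$

By contraction, $\|\hat f-V^\star\|_\infty\le5\eta H^2$. Hence $|\hat Q-Q^\star|\le5\eta H+5\gamma\eta H^2=5\eta H^2$ on $R\times\{\pm1\}$.

Action gaps depend only on $\chi$, so the returned action has gap at most $10\eta H^2$ at every state. By (3), the returned policy loses at most $10\eta H^3<\epsilon$. Together with E.1, this completes the proof of Theorem 2. ∎
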